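# Nonlinear Perron–Frobenius Problems in Nearly Linear Time, with GAP Safe Rules for Hierarchical Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** GAP safe screening requires the dual norm of the penalty. For the Sparse-Group Lasso it is obtained by sorting. For general hierarchical penalties it leads to a nonlinear Perron–Frobenius eigenproblem. We show that such problems can be solved to high accuracy in nearly linear time for every map composed of weighted power means, with exponents of either sign. For a map of size $m$, with exponents at most $Q$ in absolute value and a solution of dynamic range $\kappa$, an $\varepsilon$-approximate eigenvector or fixed point costs $\tilde O(mQ(1+\log\kappa))$ operations. The dependence on $\varepsilon$ is polylogarithmic, and no convexity, symmetry or spectral gap is assumed. The algorithm follows a path whose radius of analyticity depends neither on the dimension nor on the conditioning. We deduce nearly linear time dual norms, proximal operators and safe tests for nested mixed norms on directed acyclic graphs. Hypergraph spectral radii and equilibria of CES exchange markets with gross substitutes are obtained in the same way.

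## 1 Introduction

Safe screening rules remove variables that are certified to vanish at the optimum of a sparse regression problem. The GAP safe rules build this certificate from a dual feasible point, so the dual norm of the penalty has to be evaluated repeatedly. Ndiaye, Fercoq, Gramfort and Salmon (2016) made this possible for the Sparse-Group Lasso by reducing its dual norm to one scalar equation per group. They left more general hierarchical penalties for future work. Fast proximal operators are known for tree-structured groups (Jenatton et al., 2011b), and network flows handle overlapping $\ell_\infty$ groups (Mairal et al., 2011). In general, the dual norm couples all the groups, which remains an obstacle to screening (Bai et al., 2026).

We observe that the coupled equations have the form $F(\beta)=\rho\beta$, where $F$ is a composition of power means with positive and negative exponents. Such maps are a central class in nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004; Lemmens and Nussbaum, 2012). They also describe nonnegative tensors, markets and regularized stochastic games.

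The algorithmic side of this theory is much less developed than in the linear case. Perron vectors of matrices can be computed in nearly linear time, with a polylogarithmic dependence on the accuracy and on the dynamic range of the eigenvectors (Ahmadinejad et al., 2019). A similar result holds for matrix scaling, through a convex potential (Cohen et al., 2017; Allen-Zhu et al., 2017). For nonnegative polynomial maps, convex programming gives polynomial time (Friedland and Gaubert, 2023). When exponents of both signs occur, this convexity is lost. The usual methods are then power iterations, whose rate depends on a spectral gap (Friedland et al., 2013), and averaged iterations, whose general bounds are polynomial in $1/\varepsilon$ (Gaubert and Stott, 2018).

Our main result (Theorems 1 and 2) is a nearly linear time, high accuracy algorithm for the whole class. It rests on the fact that power means preserve sectors of the complex plane. We connect the problem to a trivial one by a path along which this property persists. The solution is then analytic in a strip of width of order $1/Q$, however close to singular the Jacobian may be. Hence $O(Q\log(1/\varepsilon))$ Taylor expansions of logarithmic order cover the path, and each Taylor coefficient costs one sparse M-matrix solve. We apply this to hierarchical norms in Section 6 and to three other problems in Section 7.

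Several ingredients have a history. The Earle–Hamilton theorem was applied to equations with positivity constraints by Helton et al. (2007), and complex cones were introduced in linear Perron–Frobenius theory by Rugh (2010). Computing by Taylor continuation is classical; see Trias (2012) and Barvinok (2016). Removing a regularization geometrically is also the strategy of Ahmadinejad et al. (2019), whose linear solver we use. Our contribution is a path with a uniform radius of analyticity, together with an analysis in which the errors of the linear solves only add up.

**Notation.** We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector and $(t)_+=\max(t,0)$. Inequalities, powers, $\exp$ and $\log$ act coordinate-wise on vectors. The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are operator norms. The dual of a norm $\Omega$ is $\Omega^D$. Accuracy parameters lie in $(0,1)$.

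Running times count operations on real numbers, including $\exp$ and $\log$. They are expectations over the randomness of the linear solver, and the outputs are always correct. The symbol $\tilde O$ hides a fixed power of the logarithm of its argument and of the inverse accuracy.

## 2 Complex analysis and linear algebra reminder

We rely on two published results.

**Proposition 1** (Earle and Hamilton, 1970). *Let $\mathcal D\subset\mathbb C^p$ be bounded, open and connected. Let $\Psi:\mathcal D\to\mathcal D$ be holomorphic, with $\Psi(\mathcal D)$ at positive distance from the complement of $\mathcal D$. Then $\Psi$ has a unique fixed point, and its iterates converge to that point from every start.*

**Proposition 2** (Ahmadinejad et al., 2019, Theorem 2, run with the solver of Cohen et al., 2018). *Let $P\ge0$ be a square matrix with at most $m$ rows, at most $m$ nonzero entries and spectral radius below $1$. Let $C$ bound both $\|(\mathrm{Id}-P)^{-1}\|_1$ and $\|(\mathrm{Id}-P)^{-1}\|_\infty$. Given $b$ and $\zeta$, one can compute $z$ with $\|(\mathrm{Id}-P)z-b\|\le\zeta\|b\|$ in time $m\log^{O(1)}(mC/\zeta)$.*

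The original statement bounds the residual in expectation. Checking the residual and restarting upon failure gives the form above.

## 3 Mean circuits

**Definition 1.** A *mean circuit* is a directed acyclic graph whose sources are positive variables $\beta_1,\dots,\beta_p$ and possibly the constant $1$. Every other node is a gate, which computes from its inputs $z_i$ either

$$\Big(\sum_i a_iz_i^{\,q}\Big)^{1/q}\ \text{ with } 0<|q|\le Q,\qquad\text{or}\qquad c\prod_i z_i^{\,a_i}\ \text{ with } \sum_i a_i=1 .$$

Each gate has its own real exponent $q$ and its own constants $a_i,c>0$, and $Q\ge1$ is an integer. Choosing $p$ output nodes defines a map $F:(0,\infty)^p\to(0,\infty)^p$. The *size* $m$ is the number of nodes and edges. The circuit is *homogeneous* if it does not use the constant source.

The depth and the weights are unrestricted. Our first theorem needs no assumption on the circuit.

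**Theorem 1** (Approximate fixed points). *Given a mean circuit $F$ and $\mu\in(0,1)$, Algorithm 1 computes in time $\tilde O(mQ)$ a vector $\beta\in[\mu/8,\,8/\mu]^p$ such that, for all $j\in[p]$,*

$$\frac{F_j(\beta)}{\beta_j}\ \ge\ 1-\mu\Big(1+\frac1{\beta_j}\Big), \tag{1}$$

$$\frac{\beta_j}{F_j(\beta)}\ \ge\ 1-\mu\,(1+\beta_j). \tag{2}$$

Thus $F_j(\beta)$ is close to $\beta_j$ unless $\beta_j$ is very small or very large. Some exception of this kind is necessary, because $F$ may have no positive fixed point.

For a homogeneous circuit and $\kappa\ge1$, define the truncated Collatz–Wielandt number

$$\rho_\kappa(F)=\min_{v\in[1,\kappa]^p}\ \max_{j\in[p]}\frac{F_j(v)}{v_j}.$$

**Theorem 2** (Nonlinear Perron–Frobenius problems). *Given a mean circuit $F$, $\kappa\ge1$ and $\varepsilon$, each of the following tasks takes time $\tilde O(mQ(1+\log\kappa))$.*

*(a) If $F$ has a fixed point in $[1/\kappa,\kappa]^p$, find $\beta>0$ with $e^{-\varepsilon}\beta\le F(\beta)\le e^{\varepsilon}\beta$.*

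*(b) If $F$ is homogeneous, find $\beta>0$ with $F(\beta)\le e^\varepsilon\rho_\kappa(F)\,\beta$.*

*(c) If $F$ is homogeneous and $F(v)=\rho v$ for some unknown $\rho$ and $v\in[1,\kappa]^p$, find $\beta>0$ with $e^{-\varepsilon}\rho\beta\le F(\beta)\le e^{\varepsilon}\rho\beta$.*

Theorem 1 is established in Sections 4 and 5. All proofs not given in the text are in the Appendix.

**Remark 1.** If $\log\circ F\circ\exp$ contracts $\|\cdot\|_\infty$ by a factor $1-\gamma$, then (a) locates the fixed point within $\varepsilon/\gamma$ in logarithmic coordinates. The cost of a prescribed error is therefore polylogarithmic in $1/\gamma$.

**Remark 2.** As $|q|\to\infty$, power means become maxima and minima, and the eigenproblem becomes that of a stochastic mean-payoff game. Our bound is linear in $Q\log\kappa$, so it does not cover this limit.

## 4 Continuation for mean circuits

We work with $f=\log\circ F\circ\exp$. Put

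$$\varphi=\frac1{2Q},\qquad \mathcal S=\{z\in\mathbb C:\ |\operatorname{Im}z|<\varphi\}.$$

**Proposition 3** (Invariant strip). *The map $f$ extends to a holomorphic map $\mathcal S^p\to\mathcal S^p$. On $\mathbb R^p$ its Jacobian is nonnegative, with row sums at most $1$.*

In particular, $F$ is order-preserving. It satisfies $F(cv)\le cF(v)$ for $c\ge1$ and $F(cv)\ge cF(v)$ for $c\le1$, with equality for homogeneous circuits.

### 4.1 Description of the path

We compose $F$ with the Möbius map $z\mapsto(z+e^{-t})/(1+e^{-t}z)$. This map is constant at $t=0$ and tends to the identity as $t\to\infty$. In logarithmic coordinates, we set

$$h(v,t)=\log(e^v+e^{-t})-\log(1+e^{v-t}),\qquad \Phi_j(u,t)=h(f_j(u),t).$$

For real $v$ and $t\ge0$, we have $|h(v,t)|\le t$ and

$$0\le\partial_vh(v,t)=\frac{\sinh t}{\cosh t+\cosh v}\le\tanh\frac t2\le1-e^{-t}. \tag{3}$$

We follow the fixed point of $\Phi(\cdot,t)$ from $t=0$, where it equals $0$, to $t=T:=\lceil\log(1/\mu)\rceil$. The contraction in (3) is too weak for plain iteration to be fast. We use instead the behavior of $h$ when both arguments are complex.

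**Proposition 4** (Strict invariance). *The function $h$ is holomorphic for $|\operatorname{Im}v|<\varphi$ and $|\operatorname{Im}t|<\varphi/2$. On this set,*

$$|\operatorname{Re}h(v,t)|\le|\operatorname{Re}t|+1,\qquad|\operatorname{Im}h(v,t)|\le\varphi\Big(1-\tfrac15e^{-|\operatorname{Re}t|}\Big).$$

### 4.2 Computation of the radius of convergence

Let

$$\eta=\frac{\varphi e^{-T}}{14},\qquad\mathcal D=\{u\in\mathcal S^p:\ |\operatorname{Re}u_j|<T+3\text{ for all } j\}.$$

The next statement allows a perturbation $E$, which will absorb the errors made by the algorithm.

**Proposition 5** (Uniform Taylor bounds). *Let $t_0\in[0,T]$. Let $E$ be a polynomial with coefficients in $\mathbb R^p$ such that $\|E(s)\|_\infty\le\eta$ for all complex $|s|<2$. For each such $s$, the equation*

$$U=\Phi(U,\ t_0+s\varphi/4)+E(s) \tag{4}$$

*has a unique solution $U(s)\in\mathcal D$. This solution is holomorphic in $s$ and real for real $s$. Its Taylor coefficients at $0$ satisfy $\|U_k\|_\infty\le2^{-k}$ for all $k\ge1$.*

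**Remark 3.** The small quantity $e^{-T}$ limits the size of the admissible errors. It has no effect on the radius of convergence, and so none on the step length.

## 5 Implementation

Let $L=8QT$, $t_i=i\varphi/4$, $\delta=\eta/(3L)$ and $K=\lceil\log_2(1/\delta)\rceil$. Note that $t_L=T$.

> **Algorithm 1: Taylor continuation**
>
> **Input:** a mean circuit $F$ and $\mu\in(0,1)$. Set $u\leftarrow0$.
>
> **For** $i=0,\dots,L-1$:
> 1. Set $u_0\leftarrow u$, and let $J=\partial_u\Phi(u_0,t_i)$.
> 2. **For** $k=1,\dots,K$:
>    - compute the coefficient $b_k$ of $s^k$ in $\Phi\big(\sum_{l<k}u_ls^l,\ t_i+s\varphi/4\big)$;
>    - find $u_k\in\mathbb R^p$ with $\|(\mathrm{Id}-J)u_k-b_k\|_\infty\le4^{-k}\delta$.
> 3. Set $u\leftarrow u_0+u_1+\dots+u_K$.
>
> **Output:** $\beta=\exp(u)$.

The algorithm uses only real numbers, and it has no corrector step.

**Proposition 6** (Accumulation of errors). *After $i$ stages, $\|u-\Phi(u,t_i)\|_\infty\le3i\delta$. Moreover, $\|b_k\|_\infty\le2$ throughout.*

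The matrix $J$ may be dense, so it is never formed. We solve a sparse system with one unknown per node of the circuit.

**Proposition 7** (Cost of a coefficient). *Each pass through the inner loop takes time $m\,(T+\log(mQ))^{O(1)}$.*

*Proof of Theorem 1.* There are $LK=O(QT(T+\log Q))$ passes through the inner loop, so Proposition 7 gives the running time.

Put $\omega=e^{-T}\in[\mu/e,\mu]$ and

$$z_j=\frac{F_j(\beta)+\omega}{1+\omega F_j(\beta)}\in[\omega,1/\omega].$$

By Proposition 6, $|\log(\beta_j/z_j)|\le\eta\le\mu$. This gives the stated range of $\beta_j$, as well as

$$(1-\mu)\beta_j\le z_j\le F_j(\beta)+\mu,\qquad\frac{1-\mu}{\beta_j}\le\frac1{z_j}\le\frac1{F_j(\beta)}+\mu .$$

These inequalities are (1) and (2). ∎

## 6 GAP safe rule for hierarchical norms

**Definition 2.** Consider a rooted directed acyclic graph of size $m$, with leaves $[p]$ and edge weights $w_{vu}>0$. Each internal node $v$ has an exponent $q_v\in[1,Q]$, and $q_v\le q_u$ whenever $u$ is an internal child of $v$. Put $N_j(\beta)=|\beta_j|$ at the leaves and

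$$N_v=\Big(\sum_{u\text{ child of }v}w_{vu}N_u^{q_v}\Big)^{1/q_v}$$

at the internal nodes. The value $\Omega$ at the root is a *hierarchical norm*.

By adding a node if needed, we assume that the root has exponent $1$. We also assume that a number $W\ge1$ is given with $W^{-1}\|\cdot\|_\infty\le\Omega\le W\|\cdot\|_\infty$. In this section, $\tilde O$ also hides powers of $\log W$.

**Remark 4.** For the Sparse-Group Lasso, the children of the root are the leaves and one node of exponent $2$ per group. The definition also covers the overlapping penalties of Zhao et al. (2009) with outer exponent $1$ and finite inner exponents. More generally, norms with different exponents can be nested to any depth and shared between parents. The size $m$ may then be far smaller than the sum of the group cardinalities.

### 6.1 Connections with mean circuits

**Proposition 8.** *One can construct in time $O(m)$ a homogeneous mean circuit $\Lambda$, with exponents bounded by $Q$, such that*

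$$\partial_j\Omega(\beta)=\big(\beta_j/\Lambda_j(\beta)\big)^Q\qquad\text{for all }\beta>0,\ j\in[p].$$

**Remark 5.** Let $x>0$ and $F_j=x_j^{1/Q}\Lambda_j$. The equation $F(\beta)=\rho\beta$ reads $x=\rho^Q\nabla\Omega(\beta)$, which implies $\Omega^D(x)=\rho^Q$. This eigenproblem takes the place of the scalar $\epsilon$-norm equation of Ndiaye et al. (2016). Because of sparsity, it often has no positive solution. We therefore use Theorem 1, which does not require one.

### 6.2 Efficient computation of the dual norm

The duality gap of the proximal problem $\min_\beta\frac12\|x-\beta\|^2+\lambda\Omega(\beta)$, at a pair $(\beta,\xi)$ with $\Omega^D(\xi)\le\lambda$, is

$$\Gamma(\beta,\xi)=\tfrac12\|x-\beta-\xi\|^2+\lambda\Omega(\beta)-\xi^\top\beta .$$

**Theorem 3.** *Let $\Omega$ be a hierarchical norm, $x\in\mathbb R^p$ and $\lambda>0$. In time $\tilde O(mQ)$ one can compute:*

*(a) a pair with $\Omega^D(\xi)\le\lambda$ and $\Gamma(\beta,\xi)\le\frac12\varepsilon^2\|x\|_\infty^2$, so that $\|\beta-\operatorname{prox}_{\lambda\Omega}(x)\|\le\varepsilon\|x\|_\infty$;*

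*(b) a number $\nu$ with $\Omega^D(x)\le\nu\le(1+\varepsilon)\Omega^D(x)$.*

### 6.3 Description of the screening rule

For $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, consider

$$P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\Omega(\beta),\qquad D_\lambda(\theta)=\tfrac12\|y\|^2-\tfrac12\|y-\lambda\theta\|^2 .$$

Let $\hat\beta$ minimize $P_\lambda$. The dual solution $\hat\theta=(y-X\hat\beta)/\lambda$ satisfies $X^\top\hat\theta\in\partial\Omega(\hat\beta)$.

Given an iterate $\beta$, let $\nu$ be the estimate of $\Omega^D(X^\top(y-X\beta))$ from Theorem 3. Define

$$\theta=\frac{y-X\beta}{\max(\lambda,\nu)},\qquad r=\frac{\sqrt{2(P_\lambda(\beta)-D_\lambda(\theta))}}{\lambda},\qquad a_j=|X_j^\top\theta|+r\|X_j\| .$$

Since $\nu$ is an upper estimate, $\theta$ is exactly dual feasible. Hence $\|\hat\theta-\theta\|\le r$ by Ndiaye et al. (2016, Theorem 2), whose proof applies to any norm. It follows that $|X_j^\top\hat\theta|\le a_j$.

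Write $\Omega=\sum_{g\in\mathcal G}w_gN_g$, where $\mathcal G$ is the set of children of the root. For $\mathcal H\subset\mathcal G$, let $Z$ be the set of leaves at or below $\mathcal H$. Then $\Omega_{\mathcal H}=\sum_{g\in\mathcal H}w_gN_g$ is a hierarchical norm on $\mathbb R^Z$. We take $W$ large enough for this norm as well.

**Proposition 9** (Safe rule). *If the upper estimate of $\Omega_{\mathcal H}^D(a_Z)$ given by Theorem 3 is below $1$, then $\hat\beta_Z=0$. The sphere and the test together cost $O(\mathrm{nnz}(X)+n)+\tilde O(mQ)$. If the iterates converge to $\hat\beta$ and $\varepsilon\to0$, every $\mathcal H$ with $\Omega_{\mathcal H}^D(X_Z^\top\hat\theta)<1$ passes the test after finitely many iterations.*

This is a safe version of a known optimality condition for overlapping groups (Jenatton et al., 2011a). Theorem 3 provides the means to evaluate it.

## 7 Other applications

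**Exchange markets.** There are $p$ goods in unit supply. Agent $i$ has a nonzero endowment $e_i\ge0$, with $\sum_ie_i=\mathbf 1$. The agent has CES preferences, with weights $a_{ij}\ge0$ summing to one and elasticity $\sigma_i\in[1,Q]$. Every good has a positive weight for some agent. At prices $\beta>0$, the total demand for good $j$ is

$$d_j(\beta)=\sum_i(e_i^\top\beta)\,\frac{a_{ij}\beta_j^{-\sigma_i}}{\sum_la_{il}\beta_l^{1-\sigma_i}} .$$

Approximate equilibria are known to be computable in polynomial time (Codenotti et al., 2005; Bei et al., 2019).

**Corollary 1.** *If the data have $m$ nonzero entries, prices with $d_j(\beta)\le1+\varepsilon$ for all $j$ can be computed in time $\tilde O(mQ)$.*

No connectivity assumption or condition number is involved.

**Hypergraphs.** The spectral radius of a $k$-uniform hypergraph on $[p]$, with $k\ge2$ and edge weights $w_e>0$, is

$$\rho=\max\Big\{k\sum_ew_e\prod_{i\in e}\beta_i:\ \beta\ge0,\ \|\beta\|_k=1\Big\}.$$

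**Corollary 2.** *For fixed $k$, the spectral radius of a hypergraph with $m$ vertices and edges can be computed to relative error $\varepsilon$ in time $\tilde O(m)$.*

**Regularized games.** A turn-based stochastic game with entropy regularization at temperature $\tau$ has the Shapley operator

$$f_j(u)=\pm\tau\log\sum_a\exp\big(\pm(r_{ja}+\pi_{ja}^\top u)/\tau\big).$$

Here $r_{ja}$ is a reward, $\pi_{ja}$ is a probability vector, and the sign depends on which player owns state $j$. In the variables $e^{u/\tau}$, this is a homogeneous mean circuit with $Q=1$, whose size $m$ is that of the game. Suppose that $f(u)=u+g\mathbf 1$ has a solution with $\max_j u_j-\min_j u_j\le H$. Then Theorem 2(c) computes the mean payoff $g$ within $\varepsilon\tau$ in time $\tilde O(m(1+H/\tau))$.

## 8 Conclusion

The dual norm needed for screening with hierarchical penalties leads to a nonlinear Perron–Frobenius problem. For all maps built from power means, such problems reduce to polylogarithmically many sparse M-matrix systems, provided the exponents are bounded and the dynamic range is polynomial. The guarantees count real operations, and we have not tested the method numerically. Hierarchical norms whose exponents decrease towards the leaves are not covered, since the associated map is no longer order-preserving. Handling them, and improving the linear dependence on $Q$, remain open.

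## Appendix A. Proofs for mean circuits

Complex logarithms and arguments are principal.

### Proof of Proposition 3

In logarithmic coordinates, the two kinds of gates are

$$\frac1q\log\sum_ia_ie^{qz_i}\qquad\text{and}\qquad\log c+\sum_ia_iz_i .$$

Suppose that all $z_i\in\mathcal S$. The numbers $e^{qz_i}$ lie in the open cone $\{w\ne0:|\arg w|<|q|\varphi\}$, which is convex because $|q|\varphi\le1/2$. Their positive combination lies in the same cone. So the first gate is holomorphic with values in $\mathcal S$. The same holds for the second gate, by convexity of $\mathcal S$.

At real points, the partial derivatives of each gate are nonnegative and sum to $1$. Both claims follow by induction along the circuit, the constant source having value $0$ and derivative $0$. ∎

### Proof of Proposition 4

Let $z=e^v$ and $\omega=e^{-t}$. In each of the sums $z+\omega$ and $1+\omega z$, the two terms lie in the right half-plane, and their arguments differ by less than $3\varphi/2\le3/4$. Hence $h$ is holomorphic. Moreover, the modulus of each sum lies between $\cos(3/8)$ and $1$ times the sum of the moduli of its terms. Since $(|z|+|\omega|)/(1+|\omega||z|)$ lies between $|\omega|$ and $1/|\omega|$, the bound on $\operatorname{Re}h$ follows.

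As $|\operatorname{Im}h|<5\varphi/2<\pi$, the imaginary part of $h$ is the argument of

$$\Sigma=(z+\omega)(1+\bar\omega\bar z)=\big(z+|\omega|^2\bar z\big)+\big(\omega+|z|^2\bar\omega\big).$$

The first two terms have arguments in $(-\varphi,\varphi)$, and their moduli sum to $A=|z|(1+|\omega|^2)$. The last two have arguments in $(-\varphi/2,\varphi/2)$, and their moduli sum to $B=|\omega|(1+|z|^2)$. Therefore

$$|\arg\Sigma|<\varphi,\qquad|\Sigma|\le A+B,\qquad\operatorname{Im}(e^{-i\varphi}\Sigma)\le-B\sin(\varphi/2).$$

Also,

$$\frac BA=\frac{|z|+1/|z|}{|\omega|+1/|\omega|}\ge e^{-|\operatorname{Re}t|}.$$

Combining these facts gives

$$\varphi-\arg\Sigma\ \ge\ \sin(\varphi-\arg\Sigma)\ \ge\ \frac B{A+B}\sin\frac\varphi2\ \ge\ \frac{e^{-|\operatorname{Re}t|}}2\cdot\frac{2\varphi}5 .$$

Complex conjugation gives the same bound for $\varphi+\arg\Sigma$. ∎

### Proof of Proposition 5

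For $|s|<2$, the point $t=t_0+s\varphi/4$ satisfies $|\operatorname{Im}t|<\varphi/2$ and $|\operatorname{Re}t|\le T+1/4$. Note that $\varphi e^{-T-1/4}/5\ge2\eta$. By Propositions 3 and 4, the holomorphic map $\Psi_s=\Phi(\cdot,t)+E(s)$ sends $\mathcal D$ into

$$\{u:\ |\operatorname{Re}u_j|\le T+2,\ |\operatorname{Im}u_j|\le\varphi-\eta\ \text{ for all } j\}.$$

Proposition 1 gives a unique fixed point $U(s)$, which is the limit of the iterates $\Psi_s^{\,l}(0)$. These iterates are holomorphic in $s$, uniformly bounded, and real for real $s$. By Vitali's theorem, $U$ is holomorphic, and it is real for real $s$.

For $k\ge1$ and $0<r<2$, expanding $\operatorname{Im}U=(U-\bar U)/(2i)$ in a Fourier series gives

$$U_kr^k=\frac i\pi\int_0^{2\pi}\operatorname{Im}U(re^{i\alpha})\,e^{-ik\alpha}\,d\alpha .$$

Thus $\|U_k\|_\infty r^k\le2\varphi\le1$. Letting $r\to2$ concludes the proof. ∎

### Proof of Proposition 6

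The residual is zero at $i=0$, because $\Phi(\cdot,0)=0$. Assume that the bound holds at the start of stage $i<L$. Collect the errors of this stage into a polynomial:

$$E_0=u_0-\Phi(u_0,t_i),\qquad E_k=(\mathrm{Id}-J)u_k-b_k\quad(1\le k\le K),\qquad E(s)=\sum_{k=0}^KE_ks^k .$$

For $|s|<2$,

$$\|E(s)\|_\infty\le3i\delta+\delta\sum_{k\ge1}2^{-k}=(3i+1)\delta\le\eta .$$

Let $U$ be the solution of (4) with base point $t_i$ and this $E$. We claim that $U_k=u_k$ for all $k\le K$.

The vector $u_0$ is real and $\|u_0\|_\infty\le T+\eta$, so $u_0\in\mathcal D$. It solves (4) at $s=0$, and uniqueness gives $U_0=u_0$. Now suppose that $U_l=u_l$ for all $l<k$. The coefficient of $s^k$ in $\Phi(U(s),t_i+s\varphi/4)$ is then $JU_k+b_k$. Equation (4) yields

$$(\mathrm{Id}-J)U_k=b_k+E_k=(\mathrm{Id}-J)u_k .$$

By (3) and Proposition 3, $\|J\|_\infty<1$. Hence $U_k=u_k$, which proves the claim.

By Proposition 5, the new point $u^+=\sum_{k\le K}u_k$ satisfies $\|u^+-U(1)\|_\infty\le2^{-K}\le\delta$. Since $\Phi(\cdot,t_{i+1})$ is $1$-Lipschitz on $(\mathbb R^p,\|\cdot\|_\infty)$,

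$$\|u^+-\Phi(u^+,t_{i+1})\|_\infty\le\|E(1)\|_\infty+2\delta\le3(i+1)\delta .$$

Finally, $\|b_k\|_\infty\le2\|U_k\|_\infty+\delta\le2$. ∎

### Proof of Proposition 7

The exponential or logarithm of a power series, truncated at degree $K$, costs $O(K^2)$ operations. Propagating truncated series through the circuit and through $h$ gives $b_k$ in time $O(mK^2)$.

Define a matrix $P\ge0$, indexed by the nodes of the circuit, as follows.

- The row of a gate contains its partial derivatives with respect to its inputs, in logarithmic coordinates, at the point $u_0$.
- The row of variable $j$ contains the single entry $\partial_vh(f_j(u_0),t_i)$, in the column of output $j$.
- The row of the constant source is zero.

Let $\tilde b$ equal $b_k$ on the variables and $0$ elsewhere. By the chain rule, any solution of $(\mathrm{Id}-P)z=\tilde b$ restricts on the variables to $(\mathrm{Id}-J)^{-1}b_k$.

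The matrix $P$ has at most $m$ nonzero entries and row sums at most $1$. It describes a random walk that, by (3), is killed with probability at least $e^{-T}$ at each visit to a source. The circuit is acyclic, so the walk reaches a source in fewer than $m$ steps. Therefore $\|P^m\|_\infty\le1-e^{-T}$, and

$$\|(\mathrm{Id}-P)^{-1}\|_\infty\le me^T,\qquad\|(\mathrm{Id}-P)^{-1}\|_1\le m^2e^T .$$

Apply Proposition 2 with $\zeta=4^{-K}\delta/(4m^2e^T)$. Since $\|\tilde b\|\le2m$, the computed vector is within $4^{-K}\delta/2$ of the exact solution in $\|\cdot\|_\infty$. As $\|\mathrm{Id}-J\|_\infty\le2$, its restriction to the variables is an admissible $u_k$. Both $K$ and $\log(1/\zeta)$ are $O(T+\log(mQ))$. ∎

### Proof of Theorem 2

Let $R=\lceil1+\log\kappa\rceil$. The map $\beta\mapsto F(\beta^R)^{1/R}$ is computed by the same circuit, with each exponent $q$ replaced by $qR$ and each constant $c$ by $c^{1/R}$. Replacing $Q$ by $QR$ and $\varepsilon$ by $\varepsilon/R$, we may assume that $\kappa=e$. Put $\gamma=\varepsilon/11$.

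**(a)** We only assume that some $v\in[1/e,e]^p$ satisfies $e^{-\gamma}v\le F(v)\le e^\gamma v$. Apply Theorem 1, with $\mu=\gamma/200$, to the mean circuit $G=F^{1-\gamma}\cdot1^\gamma$.

We first bound $\beta$. Let $c=\max_i\beta_i/v_i$, attained at $j$. If $c\le1$ or $\beta_j\le1$, then $c\le e$. Otherwise $F_j(\beta)\le cF_j(v)\le e^\gamma\beta_j$, and (1) gives

$$e^{-\gamma}\le1-2\mu\le G_j(\beta)/\beta_j\le e^\gamma\beta_j^{-\gamma}.$$

So $\beta_j\le e^2$ and $c\le e^3$. In all cases, $\beta\le e^4\mathbf 1$. The same argument with $\min_i\beta_i/v_i$ and (2) gives $\beta\ge e^{-4}\mathbf 1$.

Now $\mu(1+e^4)\le0.3\gamma$, so (1) and (2) imply $|\log(G_j(\beta)/\beta_j)|\le\gamma$ for all $j$. Hence

$$\Big|\log\frac{F_j(\beta)}{\beta_j}\Big|=\frac{|\log(G_j(\beta)/\beta_j)+\gamma\log\beta_j|}{1-\gamma}\le10\gamma .$$

**(b)** For a trial value $\lambda$, apply Theorem 1 to $F/\lambda$ with $\mu=\gamma/12$. Call the trial successful if $F(\beta)\le e^\gamma\lambda\beta$. We show that every trial with $\lambda\ge e^\gamma\rho_e(F)$ succeeds.

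Let $v\in[1,e]^p$ attain $\rho_e(F)$, and let $j$ maximize $\beta_j/v_j$. By monotonicity and homogeneity, $F_j(\beta)/\lambda\le e^{-\gamma}\beta_j$. Then (1) gives

$$\mu/\beta_j\ge1-e^{-\gamma}-\mu\ge5\mu .$$

So $\beta_j\le1/5$, and every coordinate of $\beta$ is at most $e/5<1$. By (2), $F(\beta)\le\lambda\beta/(1-2\mu)\le e^\gamma\lambda\beta$, as claimed.

Let $a=\max_jF_j(\mathbf 1)$, so that $a/e\le\rho_e(F)\le a$. Bisect $[a/e,a]$ on a logarithmic scale, moving the upper end after a success and the lower end after a failure. The lower end stays at most $e^\gamma\rho_e(F)$. The upper end always has a successful vector, initially $\mathbf 1$. After $O(\log(1/\gamma))$ trials, the two ends are within a factor $e^\gamma$, and $F(\beta)\le e^{3\gamma}\rho_e(F)\beta$.

**(c)** Here $\rho_e(F)\le\rho$. Every $\beta>0$ satisfies $F_j(\beta)\ge\rho\beta_j$ at an index minimizing $\beta_j/v_j$. So (b), run with accuracy $\gamma$, yields a number $\lambda=\max_jF_j(\beta)/\beta_j$ in $[\rho,e^\gamma\rho]$. The map $F/\lambda$ then satisfies the assumption used in (a). The total logarithmic error is at most $11\gamma$. ∎

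## Appendix B. Proofs for hierarchical norms

Here and in Appendix C, we use the following consequence of (1), (2) and Bernoulli's inequality:

$$\Big(\frac{F_j(\beta)}{\beta_j}\Big)^Q\ge1-Q\mu\Big(1+\frac1{\beta_j}\Big),\qquad\Big(\frac{\beta_j}{F_j(\beta)}\Big)^Q\ge1-Q\mu(1+\beta_j). \tag{5}$$

In geometric means, factors with exponent zero are omitted.

### Proof of Proposition 8

Give each leaf the exponent $q_j=Q+1$. For $\beta>0$, let $A_v=N_v^{1-q_v}\,\partial\Omega/\partial N_v$, where the derivative accounts for all paths from the root to $v$. At the root, $A_v=1$. At any other node, the chain rule gives

$$A_u=\sum_{v\text{ parent of }u}w_{vu}\,A_v\,N_u^{-(q_u-q_v)} .$$

If $q_u=1$, all ancestors of $u$ have exponent $1$. Then $A_u$ is a positive constant, which we precompute.

If $q_u>1$, set $\Lambda_u=A_u^{-1/(q_u-1)}$. A parent with $q_v=1$ contributes to $A_u$ a constant multiple of $N_u^{-(q_u-1)}$. A parent with $q_v>1$ contributes

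$$w_{vu}\big(\Lambda_v^{\alpha}N_u^{1-\alpha}\big)^{-(q_u-1)},\qquad\alpha=\frac{q_v-1}{q_u-1}.$$

The ordering of the exponents ensures that $\alpha\in(0,1]$. Hence $\Lambda_u$ is a gate of exponent $-(q_u-1)\in[-Q,0)$, applied to geometric means.

Computing the $N_v$ from the leaves upwards and then the $\Lambda_u$ from the root downwards gives a homogeneous circuit of size $O(m)$. At a leaf, $\partial_j\Omega=\beta_j^QA_j=(\beta_j/\Lambda_j)^Q$. ∎

### Proof of Theorem 3

The case $x=0$ is trivial. The norm $\Omega$ depends only on $|\beta|$ and is monotone in it. So we may delete the leaves with $x_j=0$, setting $\beta_j=\xi_j=0$ there, and then delete the nodes left without children. After changing signs and rescaling, we have $0<x\le\mathbf 1$ and $\|x\|_\infty=1$. Note that $\Omega^D\le W\|\cdot\|_1$ and $1/W\le\Omega^D(x)\le pW$.

**(a)** If $\lambda\ge pW$, return $(0,x)$. Otherwise, put $s=\lambda\nabla\Omega(\beta)$ and $z=\beta+s$. By Proposition 8, the map

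$$F_j(\beta)=\beta_j\Big(\frac{x_j}{z_j}\Big)^{1/Q}=\Big(\frac1{x_j}\big(\beta_j^{1-1/Q}\,1^{1/Q}\big)^{-Q}+\frac\lambda{x_j}\Lambda_j(\beta)^{-Q}\Big)^{-1/Q}$$

is a mean circuit of size $O(m)$. Apply Theorem 1 with $\mu=\varepsilon^2/(18QpW^2)$.

If $\beta_j\ge1$, then (5) gives $x_j/z_j\ge1/2$, so $\beta_j\le z_j\le2$. Thus $\beta\le2\cdot\mathbf 1$, and (5) implies

$$\beta_j(z_j-x_j)\le3Q\mu\,z_j,\qquad x_j-z_j\le3Q\mu . \tag{6}$$

As a gradient of the norm $\lambda\Omega$, the vector $s\ge0$ satisfies

$$\Omega^D(s)\le\lambda,\qquad s^\top\beta=\lambda\Omega(\beta),\qquad\sum_js_j\le\lambda\Omega(\mathbf 1)\le pW^2 .$$

Let $\xi_j=\min(s_j,(x_j-\beta_j)_+)$. Since $0\le\xi\le s$, we have $\Omega^D(\xi)\le\lambda$. The gap is $\sum_j\Gamma_j$, where

$$\Gamma_j=\tfrac12(x_j-\beta_j-\xi_j)^2+\beta_j(s_j-\xi_j).$$

There are three cases.

- If $z_j\le x_j$, then $\xi_j=s_j$ and $\Gamma_j=\frac12(x_j-z_j)^2$.
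- If $\beta_j\le x_j<z_j$, then $\xi_j=x_j-\beta_j$ and $\Gamma_j=\beta_j(z_j-x_j)$.
- If $x_j<\beta_j$, then $\xi_j=0$ and $\Gamma_j=\frac12(\beta_j-x_j)^2+\beta_js_j\le\beta_j(z_j-x_j)$.

In each case, (6) gives $\Gamma_j\le3Q\mu(2+s_j)$. Summing yields $\Gamma\le9Q\mu pW^2=\varepsilon^2/2$. The bound on the distance to the proximal point follows from strong convexity.

**(b)** For a trial value $\lambda$, run (a) with accuracy $\gamma=\varepsilon/(4W^2\sqrt p)$. Comparing the proximal objective at $\beta$ and at $0$ gives

$$x^\top\beta\ge\lambda\Omega(\beta)+\tfrac12(\|\beta\|^2-\gamma^2).$$

If $\|\beta\|\ge\gamma$, this proves $\Omega^D(x)\ge\lambda$. Otherwise $\|x-\xi\|\le\|\beta\|+\sqrt{2\Gamma}\le2\gamma$, so

$$\Omega^D(x)\le\lambda+2\gamma W\sqrt p=\lambda+\frac{\varepsilon}{2W}.$$

Bisect $[1/W,pW]$ according to these two cases, until the interval $[\lambda_-,\lambda_+]$ has length at most $\varepsilon/(2W)$. Then $\nu=\lambda_++\varepsilon/(2W)$ satisfies

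$$\Omega^D(x)\le\nu\le\lambda_-+\varepsilon/W\le(1+\varepsilon)\Omega^D(x).$$

This takes $O(\log(2pW/\varepsilon))$ trials. ∎

### Proof of Proposition 9

Let $b$ be $\hat\beta$ with its coordinates in $Z$ set to zero. Then $N_g(b)=0$ for $g\in\mathcal H$, and $N_g(b)\le N_g(\hat\beta)$ for the other $g$. Together with $X^\top\hat\theta\in\partial\Omega(\hat\beta)$, this gives

$$\Omega_{\mathcal H}(\hat\beta_Z)\le\Omega(\hat\beta)-\Omega(b)\le\hat\theta^\top X_Z\hat\beta_Z\le a_Z^\top|\hat\beta_Z|\le\Omega^D_{\mathcal H}(a_Z)\,\Omega_{\mathcal H}(\hat\beta_Z).$$

If $\Omega_{\mathcal H}^D(a_Z)<1$, it follows that $\hat\beta_Z=0$. The cost is that of a constant number of passes over $X$ and two calls to Theorem 3.

If $\beta\to\hat\beta$ and $\varepsilon\to0$, then $\nu\to\lambda\Omega^D(X^\top\hat\theta)\le\lambda$. So $\theta\to\hat\theta$, and $r\to0$ by strong duality. The tested quantity therefore converges to $\Omega_{\mathcal H}^D(X_Z^\top\hat\theta)$. ∎

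## Appendix C. Proofs for the other applications

### Proof of Corollary 1

For $\sigma_i>1$, let $\Pi_i=(\sum_la_{il}\beta_l^{1-\sigma_i})^{1/(1-\sigma_i)}$. The map $F_j=\beta_jd_j^{1/Q}$ can be written as

$$F_j(\beta)=\Big(\sum_ia_{ij}\Big[\beta_j^{(Q-\sigma_i)/Q}\,(e_i^\top\beta)^{1/Q}\,\Pi_i^{(\sigma_i-1)/Q}\Big]^Q\Big)^{1/Q}.$$

Each bracket is a geometric mean, so $F$ is a mean circuit of size $O(m)$. Apply Theorem 1 with $\sqrt\mu=\varepsilon/(9pQ)$.

If $\beta_j\le\mu^{-1/2}$, the second inequality in (5) gives $d_j\le(1-2Q\sqrt\mu)^{-1}\le1+\varepsilon$.

For the other goods we use Walras' law, $\sum_l\beta_l(d_l-1)=0$, which follows directly from the formula for $d$. The first inequality in (5) and the bound $\beta_l\le8/\mu$ give

$$\beta_l(1-d_l)\le Q\mu(1+\beta_l)\le9Q\qquad\text{for every } l .$$

Hence $\beta_j(d_j-1)\le9pQ$. If $\beta_j>\mu^{-1/2}$, this yields $d_j-1\le9pQ\sqrt\mu=\varepsilon$. ∎

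### Proof of Corollary 2

Normalize the largest weight to $1$. Testing on a heaviest edge shows that $\rho\ge1$, and the inequality of arithmetic and geometric means shows that $\rho\le m$.

Let $\bar\beta$ denote the average of the coordinates of $\beta$, and put $\gamma=\varepsilon/4$. Add $\gamma p\bar\beta^k$ to the objective. By Jensen's inequality, this term is at most $\gamma$ when $\|\beta\|_k=1$. So the new maximum $\rho'$ lies in $[\rho,\rho+\gamma]$.

A maximizer $v$ is positive. Indeed, raising a zero coordinate increases the objective to first order, while it changes the norm only to order $k\ge2$. The Lagrange conditions read $F(v)=(\rho')^{1/(k-1)}v$, where

$$F_j(\beta)=\Big(\sum_{e\ni j}w_e\prod_{i\in e\setminus\{j\}}\beta_i+\gamma\bar\beta^{\,k-1}\Big)^{1/(k-1)} .$$

This is a homogeneous mean circuit of size $O(k^2m)$, with $Q=k-1$. The same conditions give $v_j\ge(\gamma/\rho')^{1/(k-1)}\bar v$, so that

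$$\frac{\max_jv_j}{\min_jv_j}\le\frac{p(m+1)}{\gamma}.$$

Apply Theorem 2(c) with this value of $\kappa$ and accuracy $\gamma/k$. It determines $\rho'$ within a factor $e^{\pm\gamma}$, and hence $\rho$ to relative error $\varepsilon$. ∎
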